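# Cut, pool, propagate: A short proof that axial attention resolves marginal estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over many variables can be split into small problems, whose answers must then be merged. Wu et al. (2025) show that axial attention can do the merging. From estimates over small subsets, it recovers the skeleton and v-structures of an $N$-node graph in width $O(N)$, and it propagates orientations over a distance linear in its depth. We give a simpler proof of this theorem, based on two observations. First, the arrowheads in the estimates are unnecessary, because a collider is revealed by its absence from a subset that separates its two parents. Second, averaging nonnegative vectors takes the union of their supports, so all attention can be uniform. The network becomes an exact five-line program on sets.

## 1 Introduction

Classical causal discovery algorithms are fast on a few variables and costly on many. One remedy is to run them on small subsets and let a neural network assemble the results. This is the SEA framework of Wu et al. (2025). Their Theorem 3.1 states that its axial attention architecture has the capacity to assemble them correctly.

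Their proof, the only earlier one we know, first verifies an algorithm that reconciles local v-structures, and then simulates it. The simulation uses three hand-designed attention patterns, a large softmax scale, and universal approximation for the feedforward networks. It also erases intermediate values and repeats each orientation stage to restore symmetry.

In this work, we prove the theorem without these devices. Every key and query matrix is zero, every feedforward operation is an instance of one formula with two ReLUs, and sets only grow, so nothing needs erasing. One paragraph of graph theory replaces the analysis of local v-structures. The construction also saves one block and covers both propagation rules listed by Wu et al., whose construction treats the first.

## 2 Background and related work

### 2.1 Causal structure learning

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,N\}$, with a random variable $X_i$ at each node. Write $i\sim j$ for adjacency, $\mathrm{pa}(i)$ for the parents of $i$, and
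$$F(i)=\{k\ne i : k\not\sim i\}.$$
The **skeleton** is the underlying undirected graph. A **v-structure** is a triple $i\to k\leftarrow j$ with $j\in F(i)$. A **pattern** is a graph with directed and undirected edges.

As in Wu et al., the distribution is **Markov and faithful** to $G$. We use only the following instances of these hypotheses, for $i\neq j$ and $Z\subseteq V\setminus\{i,j\}$.

- **(M)** If $j$ is neither a parent nor a descendant of $i$, then $X_i$ and $X_j$ are independent given $X_{\mathrm{pa}(i)}$.
- **(F)** $X_i$ and $X_j$ are dependent given $X_Z$ if $i\sim j$, or if some path $i\sim k\sim j$ with $k\notin Z$ is not oriented $i\to k\leftarrow j$.

**Constraint-based algorithms** recognize a collider by its absence from a separating set (Verma & Pearl, 1990; Spirtes et al., 2000), and then propagate orientations (Meek, 1995). Lemma A.1 is this classical test, phrased for subsets, and Lemma A.2 includes the usual soundness argument for propagation. Xie & Geng (2008) merge graphs learned on subsets. Zhang et al. (2025) represent v-structures in a network as a third-order tensor, as we do.

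### 2.2 Transformer constructions

Describing a Transformer by a program follows Weiss et al. (2021). Averaging by uniform attention, and computing minima and conditionals by ReLUs, are standard (Yang & Chiang, 2024; Yang et al., 2025). Vignac et al. (2020) pass one-hot node identifiers as messages, and Yehudai et al. (2025) store adjacency rows in tokens of linear width to compute matrix powers. Roy & Karmakar (2026) execute a continuous DAG solver exactly, using linear attention and registers. Our contribution is the reduction of the theorem of Wu et al. to a short program built from such standard parts.

## 3 Methods

### 3.1 Estimates and propagation

Let $G$ have maximum degree at most $d$, and let $\mathcal S_{d+2}$ be the family of subsets of $V$ of size at most $d+2$. In the **marginal estimate** $E'_S$, distinct $i,j\in S$ are nonadjacent exactly when $X_i$ and $X_j$ are independent given $X_Z$ for some $Z\subseteq S\setminus\{i,j\}$. In that case we say that $S$ **cuts** $i,j$. Wu et al. also constrain the arrowheads of $E'_S$, but we allow them to be arbitrary.

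**Orientation propagation** applies two rules from the PC algorithm. An undirected edge $i-j$ becomes $i\to j$ if there is an arrow $k\to i$ with $k\in F(j)$, or if there is a directed path from $i$ to $j$.

We run these rules in rounds, recording the endpoints of known directed paths. Let $R_0$ contain the pairs $(i,j)$ such that $i\to j$ lies in a v-structure of $G$. Obtain $R_{t+1}$ from $R_t$ by adding every $(i,j)$ for which some $k$ satisfies either of the following.

- **(P1)** $(k,i)\in R_t$, $\;k\sim i\sim j$, $\;k\in F(j)$, and $(j,i)\notin R_t$.
- **(P2)** $(i,k)\in R_t$ and $(k,j)\in R_t$.

The pattern $P_t$ is the skeleton of $G$, with an edge directed as $i\to j$ whenever $(i,j)\in R_t$.

### 3.2 Model architecture

We use the model analyzed by Wu et al. (2025, Appendix A.3), which has one attention head and no layer normalization. It maintains two arrays of vectors, whose dimension is the **width**. The **marginal array** has a row for each $S\in\mathcal S_{d+2}$ and a column for each ordered pair $i\ne j$. The **global array** has a cell for each $(i,j)\in V^2$.

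A **layer** applies attention along each of the two axes of an array, followed by a feedforward network in every cell:
$$x_p\leftarrow x_p+W_OW_V\sum_q \operatorname{softmax}_q\big(\langle W_Kx_q,W_Qx_p\rangle\big)\,x_q,$$
$$x\leftarrow x+W_2\operatorname{ReLU}(W_1x+b_1)+b_2 .$$
Here $q$ ranges over the row or column of the cell $p$. A **block** has four stages.

1. Apply a layer to the marginal array.
2. Replace each global cell $x_{ij}$ by $W[x_{ij},m_{ij}]$, where $m_{ij}$ averages the marginal cells $(S,i,j)$ over the subsets containing $i$ and $j$. The message $m_{ii}$ is a learned constant, which we set to zero.
3. Apply a layer to the global array.
4. Add each global cell $(i,j)$ to the marginal cells $(S,i,j)$.

**Inputs and outputs.** For $i,j\in S$, the marginal cell $(S,i,j)$ starts with the encoding of Wu et al., extended by zeros. It consists of one-hot vectors for $i$, for $j$, and for the two endpoint marks in $E'_S$ (no edge, tail, or arrowhead). The other marginal cells are zero padding, and the initial global array is arbitrary. The output pattern is read cell by cell from the positions of the nonzero coordinates in the final global array.

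### 3.3 Theoretical result

**Theorem 3.1.** *Fix $N$, $d$ and $L\ge2$, and let $r=\lfloor L/2\rfloor-1$. There is a stack of $L$ axial attention blocks, with width $13N+5$ and at most $8N$ hidden units per feedforward network, that maps $\{E'_S\}_{S\in\mathcal S_{d+2}}$ to $P_r$ for every DAG $G$ on $V$ of maximum degree at most $d$.*

*The pattern $P_r$ has the skeleton and v-structures of $G$, and all its arrows are arrows of $G$. Moreover, the following hold for $0\le s\le r$.*

1. *If $v_0\to v_1-v_2-\dots-v_{t+1}$ is a path in $P_s$, with $t\le r-s$ and $v_{a-1}\not\sim v_{a+1}$ for $1\le a\le t$, then $P_r$ directs the whole path forward.*
2. *If $i\sim j$ and $P_s$ has a directed path from $i$ to $j$ with at most $2^{r-s}$ edges, then $P_r$ contains $i\to j$.*
3. *If $r\ge\binom N2$, then neither rule orients any further edge of $P_r$.*

Thus width $O(N)$ suffices to recover the skeleton and v-structures and to propagate orientations along paths of length linear in $L$. This is the theorem of Wu et al. The proof is in Appendix A.

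## 4 Discussion

The proof shows that merging correct estimates requires only averaging and operations within cells. It uses two blocks before propagation and two per round, where the original uses three and two. The price is a larger constant in the width: $13N+5$ instead of $2N+6$.

Ignoring local arrowheads also removes the need to resolve conflicts among them. For example, omitting $h$ from $a\to b\leftarrow h\to c\leftarrow e$ produces two local v-structures that disagree about the edge $b-c$.

Like the original theorem, the result concerns capacity and says nothing about training or noisy estimates. Both works omit Meek's third rule, so some identifiable edges may remain undirected.

## A Proofs

### A.1 Toy example: Finding a collider by omission

Take the graph $x\to z\leftarrow y$, $z\to w$. The subset $\{x,y\}$ cuts $x,y$ and omits their common neighbor $z$, which identifies the v-structure. In contrast, every subset that cuts $x,w$ contains $z$, so $x,z,w$ is not a v-structure. One application of (P1) then gives $z\to w$. No local arrowhead was consulted.

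### A.2 From cuts to global graphs

**Lemma A.1.** *Let $i\ne j$.*

*(a) The nodes $i,j$ are nonadjacent if and only if some $S\in\mathcal S_{d+2}$ cuts them.*

*(b) For a common neighbor $k$, the triple $i\to k\leftarrow j$ is a v-structure if and only if some $S\in\mathcal S_{d+2}$ cuts $i,j$ and omits $k$.*

*Proof.* If $S$ cuts $i,j$, then (F) shows that $i\not\sim j$, and that every common neighbor $k\notin S$ satisfies $i\to k\leftarrow j$. Conversely, let $i\not\sim j$. By acyclicity and symmetry, we may assume that $j$ is not a descendant of $i$. By (M), the set $\{i,j\}\cup\mathrm{pa}(i)$ cuts $i,j$. It has at most $d+2$ elements and omits every common child of $i$ and $j$. ∎

**Lemma A.2.** *If $(i,j)\in R_t$, then $i$ is a proper ancestor of $j$ in $G$. Moreover, $P_r$ has the properties listed in Theorem 3.1.*

*Proof.* We prove the first claim by induction. It holds for $R_0$ and is preserved by (P2). In (P1), acyclicity forces $k\to i$ in $G$. An arrow $j\to i$ would complete a v-structure and put $(j,i)$ in $R_0\subseteq R_t$, which (P1) excludes. Hence $i\to j$ in $G$.

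So $P_r$ has the true skeleton, only true arrows, and all arrows of $R_0$. Its v-structures are therefore those of $G$.

For property 1, suppose $(v_{a-1},v_a)\in R_{s+a-1}$. The edge $v_a-v_{a+1}$ is undirected in $P_s$, so it lies in no v-structure, and $G$ must contain $v_a\to v_{a+1}$. The reverse pair is then never recorded, and (P1) puts $(v_a,v_{a+1})$ in $R_{s+a}$. Induction on $a$ finishes the argument.

Property 2 follows by halving the path, applying induction, and joining the halves by (P2). For property 3, there are at most $\binom N2$ ancestor pairs, so $R_{r+1}=R_r$. Then $R_r$ is transitive and closed under (P1). ∎

### A.3 Model specification

A **register** is a group of $N$ nonnegative coordinates in a cell. We identify it with its support, a subset of $V$. Let $X^*=V$ if $X\neq\varnothing$, and $X^*=\varnothing$ otherwise. A **term** is a union, possibly empty, of registers and starred registers of one cell. The instruction $X\mathrel{+}=Y$ replaces $X$ by $X\cup Y$.

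**Lemma A.3.** *Fix a finite collection of nonnegative input arrays.*

*(a) Attention can add to a register $X$ the union of a register $Y$ over the cell's row, or over its column.*

*(b) A feedforward network with $2N$ hidden units can perform $X\mathrel{+}=(A\cap B)\setminus C$, for any terms $A,B,C$.*

*Several such instructions can run in parallel in one attention step or feedforward network. Entries stay nonnegative, and other registers are unchanged.*

*Proof.* The support of a sum or average of nonnegative vectors is the union of their supports. In particular, residual connections implement $\mathrel{+}=$.

(a) Set $W_K=W_Q=0$, so that attention averages. Let $W_OW_V$ copy $Y$ into $X$.

(b) If $x$ has support $X$, then $\mathbf 1\mathbf 1^{\top}x$ has support $X^*$. So $A,B,C$ are the supports of nonnegative vectors $a,b,c$ that depend linearly on the cell. By finiteness, some $M$ satisfies $a_k\le Mc_k$ whenever $c_k>0$. Then
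$$\operatorname{ReLU}(a_k-Mc_k)-\operatorname{ReLU}(a_k-b_k-Mc_k)=\begin{cases}\min(a_k,b_k)&\text{if }c_k=0,\\ 0&\text{if }c_k>0,\end{cases}$$
which is positive exactly when $k\in(A\cap B)\setminus C$.

To run instructions in parallel, add their value maps or concatenate their hidden units. ∎

*Proof of Theorem 3.1.* By Lemma A.2, it remains to compute $P_r$.

**Model inputs.** We use eight registers: $\mathsf{id}$, $\mathsf{far}$, $\mathsf{out}$, $\mathsf{in}$, $\mathsf{rel}$, $\mathsf{cut}$, $\mathsf{sub}$ and $\mathsf{omit}$. Each of the first five has a **twin** $X'$, which will always satisfy $X'_{ij}=X_{ji}$. The last three are symmetric in $i,j$ and serve as their own twins.

In a marginal cell with $i,j\in S$, the input supplies $\mathsf{id}=\{j\}$ and $\mathsf{id}'=\{i\}$. We take one "no edge" indicator as the first coordinate of $\mathsf{cut}$, so $\mathsf{cut}\ne\varnothing$ exactly when $S$ cuts $i,j$. All other registers start empty. With the five unused mark coordinates, the width is $13N+5$.

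**The program.** To **share** $X$ in the global array, take the union of $X$ along rows and the union of $X'$ along columns. Cell $(i,j)$ then holds $\bigcup_kX_{ik}$ in $X$ and $\bigcup_kX_{jk}$ in $X'$. Every feedforward instruction below runs alongside a copy with all registers exchanged for their twins. Both conventions preserve $X'_{ij}=X_{ji}$.

| Line | Block and layer | Attention | Feedforward |
|---|---|---|---|
| 1 | 1, marginal | $\mathsf{sub}\mathrel{+}=$ union of $\mathsf{id}$ over row $S$ | $\mathsf{far}\mathrel{+}=\mathsf{id}\cap\mathsf{cut}^*$; $\quad\mathsf{omit}\mathrel{+}=\mathsf{cut}^*\setminus\mathsf{sub}$ |
| 2 | 1, global | share $\mathsf{far}$ | $\mathsf{out}\mathrel{+}=\mathsf{omit}\setminus(\mathsf{far}\cup\mathsf{far}')$ |
| 3 | 2, global | share $\mathsf{out}$ | $\mathsf{rel}\mathrel{+}=\mathsf{id}\cap\mathsf{out}$ |
| 4 | 3, 5, …, global | none | $\mathsf{out}\mathrel{+}=\mathsf{id}\cap\mathsf{rel}^*$; $\quad\mathsf{in}\mathrel{+}=\mathsf{id}\cap(\mathsf{rel}')^*$ |
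| 5 | 4, 6, …, global | share $\mathsf{out}$, $\mathsf{in}$ | $\mathsf{rel}\mathrel{+}=(\mathsf{far}'\cap\mathsf{in})\setminus(\mathsf{far}\cup\mathsf{cut}^*\cup(\mathsf{rel}')^*)$; $\quad\mathsf{rel}\mathrel{+}=\mathsf{out}\cap\mathsf{in}'$ |

In block 1, the matrix $W$ selects the message $m_{ij}$, discarding the initial global array. In later blocks it selects $x_{ij}$, so the marginal array has no further effect. Unused steps have zero weights.

For fixed $N$ and $d$ there are finitely many marginal inputs, so Lemma A.3 realizes the program layer by layer, with weights independent of $G$. Each feedforward network runs at most four instructions and so needs at most $8N$ hidden units.

**Step 1: Skeleton.** Line 1 sets $\mathsf{sub}=S$ in every non-padding cell. It writes $\mathsf{far}=\{j\}$ and $\mathsf{omit}=V\setminus S$ if $S$ cuts $i,j$, and leaves both empty otherwise. The message $m_{ij}$ takes unions over $S$, and diagonal cells receive empty sets. By Lemma A.1(a), the global array therefore satisfies
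$$\mathsf{cut}_{ij}\ne\varnothing\iff j\in F(i).$$
After the sharing in line 2, we also have $\mathsf{far}_{ij}=F(i)$ and $\mathsf{far}'_{ij}=F(j)$. These three registers never change again.

**Step 2: V-structures.** The set $\mathsf{omit}_{ij}$ consists of the nodes omitted by some subset that cuts $i,j$. It contains neither $i$ nor $j$, so removing $F(i)\cup F(j)$ leaves exactly the common neighbors in it. By Lemma A.1(b), line 2 gives
$$\mathsf{out}_{ij}=\{k: i\to k\leftarrow j\text{ is a v-structure}\}.$$
Sharing in line 3 turns this into $\{k:(i,k)\in R_0\}$. Intersecting with $\mathsf{id}$ makes $\mathsf{rel}_{ij}$ nonempty exactly when $(i,j)\in R_0$.

**Step 3: Orientation propagation.** We claim that after block $2t+2$,
$$\mathsf{rel}_{ij}\ne\varnothing\iff(i,j)\in R_t,\qquad \mathsf{out}_{ij}\subseteq\{k:(i,k)\in R_t\},\qquad \mathsf{in}_{ij}\subseteq\{k:(k,i)\in R_t\}.$$
Step 2 is the case $t=0$. Assume the claim for $t$. Line 4 inserts $j$ into $\mathsf{out}_{ij}$ when $(i,j)\in R_t$, and into $\mathsf{in}_{ij}$ when $(j,i)\in R_t$. By Lemma A.2, $R_t$ has no diagonal pairs, so the sharing in line 5 turns both inclusions into equalities.

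The first instruction of line 5 now adds $k$ to $\mathsf{rel}_{ij}$ exactly when
$$k\in F(j),\qquad (k,i)\in R_t,\qquad k\notin F(i),\qquad j\notin F(i),\qquad (j,i)\notin R_t .$$
Here $k\ne i$ because $(k,i)\in R_t$, and $i\ne j$ because $k\in F(j)\setminus F(i)$. So these conditions are exactly (P1). The second instruction adds $k$ exactly when (P2) holds. This proves the claim for $t+1$.

If $L$ is odd, the last block leaves $\mathsf{rel}$ unchanged. For $i\ne j$, output an edge when $\mathsf{cut}_{ij}$ is empty, and direct that edge as $i\to j$ when $\mathsf{rel}_{ij}$ is nonempty. The result is $P_r$. ∎

**Final remarks.** The constant $M$ can be made explicit. Scale every average by its number of terms, which for $m_{ij}$ is the same for all $i\neq j$. All entries are then integers. In the instructions with a set difference, the first operands are $\mathsf{cut}^*$ (in line 1), $\mathsf{omit}$, and $\mathsf{far}'$ or its twin. Their entries are at most $2|\mathcal S_{d+2}|$, so $M=2|\mathcal S_{d+2}|$ works at every depth.

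Zero padding is only a convenience. Suppose padding cells carry node encodings but no marks. Let $u$ be the sum of one endpoint's three mark coordinates, so $u=0$ on padding and $u=1$ elsewhere. A preliminary block clears the padding by subtracting $\operatorname{ReLU}(x-u)$ from each node coordinate $x$, with all its other weights zero. The depth counts then equal those of Wu et al.
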